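\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bb}{\bm{\beta}}

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of the Approximation Theorem for Laplacian Eigenfunction-Based Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural operators can recover unknown reaction terms from data, and approximation theorems indicate how large they need to be. Wang and Hao proved such a theorem for the \textit{Laplacian Eigenfunction-Based Neural Operator} (LE-NO), relying on a result of Mao and Zhou for shallow ReLU networks. We give a short proof that uses no previous result on neural networks. A single operator, bounded and invertible in the uniform norm, turns cosine polynomials exactly into shallow ReLU networks. Conjugating a Fej\'er mean by this operator produces the required network. The argument also sharpens the theorem: with $P$ eigenfunctions and $m$ neurons, the network error is of order $(\log m)^2m^{-1/(P+1)}$, with an explicit constant independent of $P$.
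\end{abstract}
\end{frontmatter}

\section{Introduction}

In many reaction--diffusion models the diffusion mechanism is understood, while the reaction term must be inferred from observations. The LE-NO of Wang and Hao \cite{WH} represents this term by a neural network acting on finitely many Laplacian eigen-coefficients. Its basic theoretical guarantee is the operator approximation theorem \cite[Theorem~3.1]{WH}, which bounds the error by a spectral truncation term and a network term. Estimating the first takes a few lines. The difficulty lies in the second, which concerns uniform approximation of a Lipschitz map by a ReLU network with one hidden layer.

Early rates for shallow networks were obtained through trigonometric approximation, for example by Mhaskar and Micchelli \cite{MM}. The proof in \cite{WH} quotes the ReLU rate of Mao and Zhou \cite{MZ}. That result combines Jackson operators, a dyadic estimate of weighted sums of Fourier coefficients, and a random sampling argument in the manner of Klusowski and Barron \cite{KB}, which requires a bound for the supremum of an empirical process.

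More recent work reaches the rate $m^{-1/P}$ for Lipschitz functions of $P$ variables. Yang and Zhou \cite{YZ}, following Bach \cite{Bach}, use spherical harmonics, and Mao, Siegel and Xu \cite{MSX} use the Radon transform. Both arguments rest on Siegel's sparsification theorem \cite{Siegel}, which comes from discrepancy theory. As in \cite{MZ}, the constants depend on $P$. A dimension-explicit estimate appears in \cite[Lemma~C.5]{FHP}, again by way of \cite{KB}. For Laplacian-based operators, the related paper \cite{FOW} treats the solution map with a deep architecture.

In this paper, we prove the theorem of \cite{WH} by an \textbf{exact conversion of cosine polynomials into ReLU networks}. The only approximation made in constructing the network is one Fej\'er mean. No integral over neurons has to be sampled or sparsified, no Fourier coefficient is estimated, and all output components are treated together. The complete proof, in \ref{app:proof}, consists of one lemma and a triangle inequality.

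The conversion uses the triangle waves of Daubechies, DeVore, Foucart, Hanin and Petrova \cite{DDFHP}. The closest earlier work is that of Schneider and Vyb\'iral \cite{SV}, who introduced the multivariate system and expanded the cosine in it by M\"obius inversion \cite[Lemma~2.5]{SV}, and that of Schneider, Ullrich and Vyb\'iral \cite{SUV}, who truncated such expansions to approximate Sobolev and Barron functions by deep networks. See also \cite{HLS} for general systems of dilates and \cite{BS} for bases of Lebesgue spaces. We take the inversion formula from this literature and the splitting of the operator error from \cite{WH}. Our contribution is to carry out the inversion in the uniform norm and combine it with a Fej\'er mean, and to show that the resulting shallow network already has the required rate.

\section{Problem Statement}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and consider
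\[
u_t-D\Delta u=\cF(u)\quad\text{in }\Omega
\]
with a homogeneous Dirichlet or Neumann boundary condition. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell^1$ and maximum norms. Logarithms are natural.

The reaction term is a map $\cF:\cX\to L^2(\Omega)$, where the linear space $\cX\subset L^2(\Omega)$ contains the Laplacian eigenfunctions. We assume
\begin{equation}\label{eq:lip}
\|\cF(u)-\cF(v)\|\le L\|u-v\|,\qquad u,v\in\cX.
\end{equation}
This is the form in which the hypothesis $\|\cF'\|\le L$ is used in \cite[Lemma~A.2]{WH}. Given a set $K\subset\cX$ such that $K$ and $\cF(K)$ have smoothness $k>0$, the task is to find an LE-NO $\cN$ with $P$ eigenfunctions and width $m$ such that
\begin{equation}\label{eq:target}
\sup_{u\in K}\|\cN(u)-\cF(u)\|
\le C(L+1)P^{-\frac kd}+C(\log m)^{\frac12+P}m^{-\frac1P\frac{P+2}{P+4}},
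\end{equation}
where $C$ is independent of $P$ and $m$.

\section{Proposed Methodology}

We first fix the architecture, then describe the construction and state the results.

\subsection{Neural Operator Framework}

Let $\sigma(t)=\max(t,0)$. A \emph{network of width $m$} from $\R^P$ to $\R^q$ is a map
\[
\cG(z)=\sum_{l=1}^m a_l\,\sigma(w_l\cdot z+b_l),
\qquad a_l\in\R^q,\ w_l\in\R^P,\ b_l\in\R.
\]
Zero coefficients are allowed, a constant costs one neuron, and affine changes of the input preserve the width.

Let $\{\phi_i\}$ be an orthonormal basis of eigenfunctions of $-\Delta$, with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$. Put $\bb(u)=((u,\phi_i))_{i=1}^P$, and let $\Pi_P$ be the orthogonal projection onto $V_P=\operatorname{span}\{\phi_1,\dots,\phi_P\}$. An \textbf{LE-NO of width $m$} is an operator
\begin{equation}\label{eq:leno}
\cN(u)=\sum_{i=1}^P\cG_i(\bb(u))\,\phi_i,
\end{equation}
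where $\cG:\R^P\to\R^P$ is a network of width $m$. The proof in \cite{WH} allows $m$ neurons for each component $\cG_i$; here all components share the same $m$ neurons.

\subsection{Spectral Regularity}

Compactness and $H^k$ regularity enter the proof in \cite{WH} through the bounds
\begin{equation}\label{eq:tail}
\|v\|\le R,\qquad \|v-\Pi_Pv\|\le RP^{-\frac kd}
\qquad\text{for } v\in K\cup\cF(K),\ P\ge1,
\end{equation}
with some $R>0$, and these are all that we use. They hold whenever $K\cup\cF(K)$ is bounded in the spectral $H^k$ norm $\big(\sum_i(1+\lambda_i)^k(v,\phi_i)^2\big)^{1/2}$, because Weyl's law gives
\begin{equation}\label{eq:weyl}
1+\lambda_{P+1}\ge c_\Omega P^{2/d}.
\end{equation}
The ordinary space $H^k(\Omega)$, which carries no boundary conditions, is covered by Theorem~\ref{thm:ordinary}.

\subsection{Network Construction}

Let $\delta(t)=\operatorname{dist}(t,2\pi\Z)$. The Fourier series of $|t|$ on $[-\pi,\pi]$ gives the triangle wave
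\begin{equation}\label{eq:psi}
\psi(t):=\frac\pi4\Big(\frac\pi2-\delta(t)\Big)=\sum_{j\text{ odd}}\frac{\cos jt}{j^2}.
\end{equation}
Here and below, odd indices run over $1,3,5,\dots$. For bounded $v:\R^P\to\R^q$, define
\begin{equation}\label{eq:T}
Tv(y)=\sum_{j\text{ odd}}\frac{v(jy)}{j^2},
\qquad\text{so that}\qquad
\|Tv\|_\infty\le\frac{\pi^2}8\|v\|_\infty .
\end{equation}
For every frequency $\nu$, the same operator $T$ sends $\cos(\nu\cdot y)$ to the piecewise linear function $\psi(\nu\cdot y)$. To approximate an even periodic function $f$, we therefore solve $Th=f$, replace $h$ by a Fej\'er mean $p$, and take $Tp$ as the network. The error is $T(p-h)$, and \eqref{eq:T} controls it regardless of the number of terms in $p$.

\subsection{Theoretical Analysis}

Part (b) of the next result is \cite[Theorem~3.1]{WH}, and part (a) is the sharper estimate from which we deduce it.

\begin{theorem}[\bf operator approximation error]\label{thm:main}
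Assume \eqref{eq:lip} and \eqref{eq:tail}, and let $P\ge1$ and $m\ge3$ be integers.
\begin{itemize}
\item[(a)] There is an LE-NO of width $m$ such that
\[
\sup_{u\in K}\|\cN(u)-\cF(u)\|
\le R(L+1)P^{-\frac kd}+8LR\,(\log m)^2\,m^{-\frac1{P+1}}.
\]
\item[(b)] There is an LE-NO of width $m$ satisfying \eqref{eq:target}, with $C$ depending only on $R$ and $k/d$.
\end{itemize}
\end{theorem}

\begin{remark}
With $m=\lceil(3P)^{(k/d+3)(P+1)}\rceil$, part (a) gives total error $\mathcal O(P^{-k/d})$. Thus one hidden layer of width $e^{\mathcal O(P\log P)}$ suffices as $P\to\infty$. In \cite{WH}, this size is reached with deep networks, and the width proposed for shallow ones is $\mathcal O(e^{P^\alpha})$ with $\alpha>2$.
\end{remark}

If $H^k$ is read as the ordinary Sobolev space, then \eqref{eq:tail} may fail, and so may \eqref{eq:target} itself (Section~\ref{sec:ex1}). The following supplement, proved in \ref{app:boundary}, shows that under this reading our construction still gives \eqref{eq:target} whenever it is true. It is not needed for Theorem~\ref{thm:main}.

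\begin{theorem}[\bf inputs without boundary conditions]\label{thm:ordinary}
Assume \eqref{eq:lip}, and let $K\subset\cX$ be bounded in the ordinary space $H^k(\Omega)$. Then \eqref{eq:target} can be achieved for all $P\ge1$ and $m\ge3$ with a single constant $C$ if and only if
\begin{equation}\label{eq:necessary}
\sup_{v\in\cF(K)}\|v-\Pi_Pv\|=\mathcal O(P^{-k/d}).
\end{equation}
\end{theorem}

\section{Examples}

Two examples show that the decay required of the outputs and the condition $m\ge3$ are both forced by \eqref{eq:target}.

\subsection{Example 1: Constant Reaction Term}\label{sec:ex1}

Every LE-NO takes values in $V_P$, so its error at $u$ is at least $\|\cF(u)-\Pi_P\cF(u)\|$. Letting $m\to\infty$ with $P$ fixed shows that \eqref{eq:target} implies \eqref{eq:necessary}. Ordinary smoothness does not ensure this condition. Take $\Omega=(0,\pi)$ with Dirichlet boundary conditions, $K=\{0\}$ and $\cF\equiv1$. Then
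\[
\|1-\Pi_P1\|^2=\frac8\pi\sum_{i>P,\ i\text{ odd}}\frac1{i^2}\ge\frac cP,
\]
so \eqref{eq:target} fails for every $k>1/2$.

\subsection{Example 2: Widths One and Two}

For $m\le2$ we have $\log m<1$, so the right side of \eqref{eq:target} tends to zero as $P\to\infty$. Take $K=\{t\phi_1:|t|\le1\}$ and $\cF(u)=\cos(6\pi(u,\phi_1))\,\phi_1$, which satisfy \eqref{eq:lip} and \eqref{eq:tail}. The function $t\mapsto(\cN(t\phi_1),\phi_1)$ has at most two breakpoints, so it is affine on a subinterval of $[-1,1]$ of length $2/3$. That interval contains three consecutive extrema of $\cos6\pi t$. Hence the error is at least $1$ for every $P$.

\section{Discussion and Conclusion}

We have derived the approximation theorem for LE-NO from the Fourier series of $|t|$, the defining identity of the M\"obius function, and the Fej\'er kernel. The construction behind Theorem~\ref{thm:main}(a) is deterministic and linear in $\cF$, and its hidden layer depends only on $P$, $m$ and $R$. Beyond \eqref{eq:tail}, it uses only the orthonormality of the $\phi_i$, so it applies equally to other domains and to the eigenfunctions of variable diffusion operators.

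The method has a limitation. For fixed $P$, the exponent $1/(P+1)$ is smaller than the exponent $1/P$ obtained by the deeper methods of \cite{YZ,MSX}. The loss arises because each of about $n^P$ triangle waves of degree less than $n$ costs about $n$ neurons. This does not affect \eqref{eq:target}. The time-stepping and training results of \cite{WH} are separate statements, which we have not revisited.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Convergence Results}\label{app:proof}
\setcounter{equation}{0}

\begin{lemma}[shallow network approximation]\label{lem:net}
Let $g:\R^P\to\R^q$ be $L$-Lipschitz for the Euclidean norms, and let $R>0$ and $m\ge3$. There is a network $\cG$ of width $m$ such that
\[
\sup_{|z|\le R}|\cG(z)-g(z)|\le8LR\,(\log m)^2\,m^{-\frac1{P+1}}.
\]
\end{lemma}

\begin{proof}
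Put $r=m^{1/(P+1)}$. If $r<3$, the constant $g(0)$ has error at most $LR\le3LR/r$, which suffices since $\log m>1$. Otherwise set
\begin{equation}\label{eq:n}
n=\lfloor r/3\rfloor\ge\frac r6,\qquad
\ell=1+\log n\le\log r=\frac{\log m}{P+1}.
\end{equation}
Define
\[
f(y)=g\Big(\frac{2R}\pi\delta(y_1)-R,\ \dots,\ \frac{2R}\pi\delta(y_P)-R\Big),\qquad y\in\R^P.
\]
On $Q=[0,\pi]^P$ this is $g$ composed with an affine bijection onto $[-R,R]^P$, so it is enough to approximate $f$ on $Q$. The function $f$ is bounded, even and $2\pi$-periodic in each variable. Since $\delta$ is $1$-Lipschitz with values in $[0,\pi]$,
\begin{equation}\label{eq:f}
|f(y-t)-f(y)|\le\frac{2LR}\pi\min(|t|_1,\pi P),\qquad y,t\in\R^P.
\end{equation}

\emph{Step 1: solving $Th=f$.}
The M\"obius function $\mu$ satisfies $|\mu|\le1$, and $\sum_{j\mid a}\mu(j)$ equals $1$ for $a=1$ and $0$ for $a>1$. Put
\[
h(y)=\sum_{j\text{ odd}}\frac{\mu(j)}{j^2}f(jy).
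\]
This function is continuous, even and periodic. Regrouping an absolutely convergent double series gives
\[
Th(y)=\sum_{a\text{ odd}}\frac{f(ay)}{a^2}\sum_{j\mid a}\mu(j)=f(y).
\]
Use the first bound in \eqref{eq:f} for $j\le n$ and the second for $j>n$. Since $\sum_{j\le n}j^{-1}\le\ell$ and $\sum_{j>n}j^{-2}\le1/n$, we obtain
\begin{equation}\label{eq:h}
|h(y-t)-h(y)|\le\frac{2LR}\pi\Big(\ell\,|t|_1+\frac{\pi P}n\Big).
\end{equation}

\emph{Step 2: the Fej\'er mean.}
The Fej\'er kernel
\[
\Phi(s)=\frac1{2\pi n}\,\frac{\sin^2(ns/2)}{\sin^2(s/2)}
\]
is an even, nonnegative trigonometric polynomial of degree $n-1$ with integral $1$ over $[-\pi,\pi]$. On that interval $\Phi(s)\le\min\big(\frac n{2\pi},\frac\pi{2ns^2}\big)$, so
\[
\int_{-\pi}^{\pi}|s|\Phi(s)\,ds
\le\int_0^{\pi/n}\frac{ns}\pi\,ds+\int_{\pi/n}^{\pi}\frac{\pi}{ns}\,ds
\le\frac{\pi\ell}n.
\]
Let $p(y)=\int_{[-\pi,\pi]^P}h(y-t)\,\Phi(t_1)\cdots\Phi(t_P)\,dt$. Integrating \eqref{eq:h} against the kernel gives $\|p-h\|_\infty\le2LRP(\ell^2+1)/n\le4LRP\ell^2/n$. By \eqref{eq:T}, \eqref{eq:n} and $4P\le(P+1)^2$,
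\[
\|Tp-f\|_\infty=\|T(p-h)\|_\infty
\le\frac{\pi^2}8\,LR\,(\log m)^2\,\frac6r
\le\frac{8LR(\log m)^2}r.
\]

\emph{Step 3: counting neurons.}
The function $p$ is an even trigonometric polynomial of degree less than $n$ in each variable. Hence, with $\nu\in\Z^P$ and suitable $c_\nu\in\R^q$, \eqref{eq:psi} gives
\[
p(y)=\sum_{|\nu|_\infty<n}c_\nu\cos(\nu\cdot y),\qquad
Tp(y)=\sum_{|\nu|_\infty<n}c_\nu\,\psi(\nu\cdot y).
\]
For $y\in Q$, the number $\nu\cdot y$ lies in a fixed interval of length $\pi|\nu|_1$ with endpoints in $\pi\Z$. There $\psi$ has $|\nu|_1$ linear pieces, so it is a constant plus a combination of the functions $\sigma(\cdot-b)$, with one $b$ at the left end of each piece. Thus $\psi(\nu\cdot y)$ costs at most $|\nu|_1+1\le Pn$ neurons. On $Q$, the function $Tp$ is therefore a network of width at most
\[
(2n)^P\,Pn\le(3n)^{P+1}\le m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
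(a) By orthonormality and \eqref{eq:lip}, the map $g(z)=\bb\big(\cF(\sum_{i\le P}z_i\phi_i)\big)$ is $L$-Lipschitz on $\R^P$. Take $\cG$ from Lemma~\ref{lem:net} and define $\cN$ by \eqref{eq:leno}. For $u\in K$ we have $|\bb(u)|\le R$ and $\sum_ig_i(\bb(u))\phi_i=\Pi_P\cF(\Pi_Pu)$. Therefore, by \eqref{eq:lip} and \eqref{eq:tail},
\begin{align*}
\|\cN(u)-\cF(u)\|
&\le|\cG(\bb(u))-g(\bb(u))|+\|\cF(\Pi_Pu)-\cF(u)\|\\
&\qquad+\|\Pi_P\cF(u)-\cF(u)\|\\
&\le8LR(\log m)^2m^{-\frac1{P+1}}+LRP^{-\frac kd}+RP^{-\frac kd}.
\end{align*}

(b) If $P=1$ or $L\ge P^{k/d}$, then $\cN=0$ has error at most $R\le R(L+1)P^{-k/d}$. Otherwise $P\ge2$ and, since $\log m\ge\log3>1$,
\[
\frac1{P+1}\ge\frac1P\,\frac{P+2}{P+4},\qquad
L<P^{k/d}\le C_0(\log m)^{P-\frac32},
\]
where $C_0=\sup_{j\ge2}j^{k/d}(\log3)^{3/2-j}<\infty$. Substituting these inequalities into (a) gives \eqref{eq:target} with $C=R\max(1,8C_0)$.
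\end{proof}

\section{Application to Inputs without Boundary Conditions}\label{app:boundary}
\setcounter{equation}{0}

This appendix uses two standard extension theorems. Kirszbraun's theorem \cite{Kir} extends a Lipschitz map from a subset of $\R^P$ into $\R^P$ to the whole space, with the same Euclidean Lipschitz constant. Rychkov's theorem \cite{Rych} provides one linear extension operator that is bounded from $H^s(\Omega)$ to $H^s(\R^d)$ for every real $s$. Applying the inequality $1\le\rho(1+|\xi|^2)^{-1/2}+\rho^{-k}(1+|\xi|^2)^{k/2}$ to the Fourier transform of the extension yields
\begin{equation}\label{eq:interp}
\|w\|\le C\big(\rho\|w\|_{H^{-1}(\Omega)}+\rho^{-k}\|w\|_{H^k(\Omega)}\big),\qquad\rho>0,
\end{equation}
where $H^{-1}(\Omega)$ is the dual of $H_0^1(\Omega)$.

\begin{proof}[Proof of Theorem~\ref{thm:ordinary}]
Necessity was shown in Section~\ref{sec:ex1}, so assume \eqref{eq:necessary}. For either boundary condition, every $\varphi\in H_0^1(\Omega)$ satisfies $\sum_i(1+\lambda_i)(\varphi,\phi_i)^2=\|\varphi\|_{H^1}^2$. Hence $\|\varphi-\Pi_P\varphi\|\le CP^{-1/d}\|\varphi\|_{H^1}$ by \eqref{eq:weyl}. The identity $(w,\varphi)=(\Pi_Pw,\varphi)+(w,\varphi-\Pi_P\varphi)$ then gives
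\[
\|w\|_{H^{-1}}\le|\bb(w)|+CP^{-1/d}\|w\|.
\]
Insert this into \eqref{eq:interp} with $\rho=cP^{1/d}$, where $c>0$ is small enough to absorb the term $\|w\|$ on the left. Taking $w=u-v$ and $\eta=P^{-(k+1)/d}$, we find $C_1$, independent of $P$, such that
\begin{equation}\label{eq:sampling}
\|u-v\|\le C_1P^{1/d}\big(|\bb(u)-\bb(v)|+\eta\big),\qquad u,v\in K.
\end{equation}

Choose a maximal set $K_0\subset K$ whose coefficient vectors are pairwise at least $\eta$ apart. By \eqref{eq:lip} and \eqref{eq:sampling}, the map $\bb(v)\mapsto\bb(\cF(v))$, $v\in K_0$, is Lipschitz with constant $L'=2C_1LP^{1/d}$. Let $g$ be a Kirszbraun extension of it. For each $u\in K$ there is $v\in K_0$ with $|\bb(u)-\bb(v)|<\eta$, and so
\[
|g(\bb(u))-\bb(\cF(u))|\le L'\eta+L\|u-v\|\le4C_1LP^{-k/d}.
\]
Apply Lemma~\ref{lem:net} to $g$ with a radius $R>\sup_{u\in K}\|u\|$. Together with \eqref{eq:necessary}, this gives an LE-NO of width $m$ with error at most
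\[
C(L+1)P^{-\frac kd}+CLP^{\frac1d}(\log m)^2m^{-\frac1{P+1}}.
\]
We conclude as in Theorem~\ref{thm:main}(b). The set $\cF(K)$ is bounded in $L^2(\Omega)$ by \eqref{eq:lip}, so $\cN=0$ suffices when $P=1$ or $L\ge P^{k/d}$. In the remaining case $LP^{1/d}<P^{(k+1)/d}\le C(\log m)^{P-3/2}$, and \eqref{eq:target} follows.
\end{proof}

\end{document}
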